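# BLIND SIGNAL SEPARATION OF SEVERELY ILL-CONDITIONED MIXTURES IN LIMITED MEMORY: STRETCHED-EXPONENTIAL LOWER AND UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant algorithms for separating $n$ sources store $n^2$ coefficients, even when only one source is wanted. In this paper, we bound the number of samples needed when less is stored. We allow condition numbers up to $2^\beta$ and count memory in $\beta$-bit words. For $\beta=n^3$, large even $n$, and fixed $0<\delta\le1$, every one-pass algorithm with $n^{2-\delta}$ words needs $2^{\Omega(n^{\delta/3})}$ samples in the worst case to extract any source at all. This holds for every choice of unit-variance source densities of total variation at most $n$, even if they are known. The same bound applies to counting the positive- and negative-kurtosis sources. For $\delta<2/3$ and sources with exponential tails and kurtoses bounded away from zero, a recursive prewhitening method succeeds with $2^{O(n^{\delta/2}\log n)}$ samples.

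## 1. INTRODUCTION

In blind signal separation (BSS), independent sources are recovered from unknown linear mixtures. An on-line method sees each measurement once and retains only its adaptive coefficients. Such methods are mainly of two kinds:

- *prewhitened* methods, which assume an orthogonal mixing matrix and can extract one of $n$ sources with $O(n)$ coefficients [1, 2], and
- *equivariant* methods, which accept any nonsingular mixing matrix but adapt $n^2$ coefficients [3].

Douglas and Sun [1] gave one method of each kind for sources of both kurtosis signs. Their prewhitened update is triangular, so its first row can run alone. Their equivariant update couples all of the rows. Both require the number of sources of each sign, and removing that requirement was left open. One may therefore ask whether any algorithm can extract one source from an arbitrary mixture, or merely find these two numbers, without storing a whole demixing matrix.

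Memory-sample lower bounds for related real-valued problems are comparatively weak. Raz [4] proved that parity learning needs quadratic memory or exponentially many samples. For isotropic Gaussian regression to accuracy $\varepsilon$ in subquadratic memory, Sharan, Sidford, and Valiant [5] proved a sample bound of order $n\log\log(1/\varepsilon)$, since improved to $n\log(1/\varepsilon)$ [6]. Quadratic memory is also needed to find a null vector from a stream of about $n$ vectors [7]. Exponential tradeoffs are known for feasibility problems [8, 9], but there the algorithm queries a specially designed oracle.

In this paper, we show that the cost of subquadratic memory in BSS is a stretched exponential. Let the condition number be at most $2^\beta$, and let $c,C$ denote positive absolute constants. The results are as follows:

1. Suppose that $n$ is even, $\log n\le L\le cn^{1/3}$, and $\beta\ge CnL^4$. With $cn^2/L^3$ words of $\beta$ bits and $2^L$ samples, no algorithm can reliably produce an output that draws over a tenth of its power from one source. The sources may have any unit-variance densities of total variation at most $n$.
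2. Under the same conditions, no algorithm can tell whether 97% of the sources are uniform or 97% are Laplacian.
3. For $L\le n^{1/3}$ and $\beta\ge n$, a source can be extracted with $Cn^2/L^2$ words and $\beta^{CL}$ samples, if the sources have exponential tails and kurtoses bounded away from zero.

The lower bounds place no restriction on the form of the update. They do require exponentially large condition numbers, so they do not decide the conjecture in [5] on polynomial ones.

The hard mixture has $L$ layers of widely different strengths, an arrangement like that in [8]. The difficulty is that our algorithm makes no queries that could be counted, and it can store many whole samples. We instead study its transition probabilities as functions of the mixing matrix. Their "rank" is measured by determinants of partial derivatives, in analogy with the Fourier rank of query algorithms in [10]. Doubling the number of samples doubles this rank, and each layer halves it again.

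## 2. REVIEW OF ON-LINE BSS

The measurements are
$$x(k)=As(k),\qquad k=1,\dots,T, \tag{1}$$
where $A$ belongs to the set $\mathcal M_\beta$ of real $(n\times n)$ matrices with singular values in $[2^{-\beta},1]$. The vectors $s(k)$ are i.i.d., with independent zero-mean, unit-variance entries. We use one of two further assumptions.

**A1** (lower bounds). Each $s_i$ has a density whose total variation as a function is at most $n$.

**A2** (upper bound). Each $s_i$ satisfies $\Pr(|s_i|>t)\le2e^{-t/n}$ for $t>0$, and its kurtosis satisfies $|\kappa_i|\ge1/n$.

For large $n$, the uniform and Laplacian sources used in [1] satisfy both. The *purity* of a filter $w\ne0$ is the largest share of its output power due to one source,
$$\operatorname{pur}(w)=\max_i\,(A^Tw)_i^2\big/\|A^Tw\|^2. \tag{2}$$

An *$S$-bit algorithm* has $2^S$ states and a fixed initial state. At time $k$ it changes state according to a row-stochastic matrix $F_k(x(k))$, where $F_k$ is any Borel function. Computation and precision within a step are unlimited. The final state determines the output, which is a decision or a list of at most $n$ filters. A *window* is a product
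$$K=\prod_k\mathbb E\,F_k(x(k)) \tag{3}$$
over consecutive times, and its length is the number of factors.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. Balls of matrices are Frobenius balls, and logarithms are to base two. A *$j$-minor of $\partial_Y$* is the determinant of a $(j\times j)$ submatrix of $[\partial/\partial Y_{il}]$.

## 3. ANALYSIS

### 3.1. A Layered Mixture

Let $n$ be even and $L$ an integer, with
$$\log n\le L\le c_0n^{1/3},\qquad \beta\ge nL^4/c_0,\qquad S\le c_0n^2\beta/L^3, \tag{4}$$
where $c_0$ is a small absolute constant. Set
$$T=2^L,\quad j=\Big\lfloor\frac n{2400L}\Big\rfloor,\quad m=60j,\quad b=8j,$$
$$\epsilon=2^{-\beta/(2L)},\quad\eta=2^{-2\beta},\quad\Lambda=(T\beta)^3.$$
The notation $X\lesssim Y$ means $X\le\Lambda^{Cn^2}Y$, with $C$ independent of $c_0$. For any such $C$ and small enough $c_0$,
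$$2^{20S/m}\le\epsilon^{-j/10},\qquad(\Lambda^{Cn^2}\eta^{-4})^{L+1}\le\epsilon^{-j/10}. \tag{5}$$
Indeed, $\log\epsilon^{-j}\ge n\beta/(10^4L^2)$, while the left sides have logarithms $O(SL/n)$ and $O(Ln^2(L+\log\beta)+L\beta)$.

Let $[G_1,\dots,G_L,G_*]$ be an $(n\times n)$ matrix with independent columns, each uniform in the ball of radius $n^{-1/2}$. Every $G_\ell$ has $m$ columns. For a fixed orthogonal matrix $O$, put
$$A_0=[G_1,\ \epsilon G_2,\ \dots,\ \epsilon^{L-1}G_L,\ \epsilon^LG_*],\qquad A=A_0O. \tag{6}$$
If $A\notin\mathcal M_\beta$, one of the unscaled columns lies within $\sqrt n\,2^{-\beta/2}$ of the span of the others. This has probability at most $n^32^{-\beta/2}\le T^{-2}$. The *layered ensemble* is the law of $A$ conditioned on $A\in\mathcal M_\beta$.

For the analysis we drop the conditioning and replace (1) by
$$x=A_0z+\eta g'/\Lambda,\qquad z=O(\bar s+g/\Lambda), \tag{7}$$
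where $\bar s_i=s_i1\{|s_i|\le\Lambda/n\}$ and $g,g'$ are independent standard Gaussian vectors. By A1, a shift $h$ changes the law of $s$ by at most $n\|h\|_1$ in total variation. For $A\in\mathcal M_\beta$, each sample thus changes in law by at most $2n^2/\Lambda+n^3/\Lambda^2$. The two modifications together alter any probability by at most $2T^{-2}$.

Every window is now a smooth function $K(A_0)$ on all $(n\times n)$ matrices. Let $H_\ell$ consist of the first $\ell$ layers of $A_0$, and let $n_\ell=n-\ell m$. For any $(n\times n_\ell)$ matrix $B$, define
$$K_B(\Delta)=K\big([H_\ell,\ B+[B,\eta I]\Delta]\big), \tag{8}$$
where the perturbation $\Delta$ is $((n_\ell+n)\times n_\ell)$.

**Lemma 1: Regularity of Windows.**

*1.1 $K_B$ extends holomorphically to $\max|\Delta_{il}|\le\Lambda^{-7}$, where $\|K_B\|_\infty\le3$. Its derivatives of order at most $2n^2$ are therefore $\lesssim1$ on the polydisc of half that radius.*

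*1.2 There is a $C^{2n^2}$ function $\psi$, supported in the real cube $\max|\Delta_{il}|\le\Lambda^{-7}/4$, such that for $|\alpha|\le2n^2$,*
$$\|\partial^\alpha\psi\|_{L^1}\lesssim1,\qquad\Big\|\partial^\alpha K_B(0)-\int\psi\,\partial^\alpha K_B\Big\|_\infty\lesssim2^{-n\beta}. \tag{9}$$

*Proof:* The perturbed sample is $[H_\ell,B,\eta I](I+\bar\Delta)\bar z$, where $\bar\Delta$ is $\Delta$ padded with zeros and $\bar z=(z,g'/\Lambda)$. Given $\bar s$, the vector $\bar z$ is $\mathcal N(a,\Lambda^{-2}I)$ with $\|a\|\le\Lambda$. Put $I+R=(I+\bar\Delta)^{-1}$, so that $h=\|R\|\le\Lambda^{-6}$. The density of $u=\Lambda((I+\bar\Delta)\bar z-a)$ is
$$(2\pi)^{-n}\det(I+R)\,e^{-v^Tv/2},\qquad v=u+Ru+\Lambda Ra.$$
This expression is holomorphic in $\Delta$, and $\operatorname{Re}v^Tv\ge(1-6h)\|u\|^2-6h\Lambda^4$. Its $L^1$ norm is at most $(1+h)^{2n}(1-6h)^{-n}e^{3h\Lambda^4}\le e^{1/T}$. Multiplying at most $T$ factors and applying Cauchy's estimates proves 1.1.

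For 1.2, let $p$ be the reproducing kernel at zero for polynomials of degree at most $d=\lceil n\beta\rceil$ on $[-1,1]$, with weight $w_0(t)=(1-t^2)^{2n^2+1}$. Markov's inequality gives $\sup|f'|\le\Lambda^2\sup|f|$ and $\sup|f|\le C\Lambda^2\int|f|$ for polynomials of degree at most $\Lambda$. Taking $f=w_0p^2$ shows that $\int w_0p^2=p(0)\le C\Lambda^2$. The $i$th derivative of $w_0p$ is thus at most $C\Lambda^{3+2i}$.

Let $\psi$ be the product of rescaled copies of $w_0p$. It reproduces at zero the degree-$d$ Taylor polynomial of $\partial^\alpha K_B$. By 1.1, the Taylor remainder on its support is $\lesssim2^{-d}$. □

### 3.2. Reduction to Mixtures of Low Rank

The next identity recovers a function from matrices of low rank, with a remainder made of determinantal derivatives. It is akin to Kirchhoff's spherical-means formula.

Let $\phi$ be a smooth function on the Hermitian $(N\times N)$ matrices. Let $U$ be a Haar-distributed complex $(N\times q)$ matrix with orthonormal columns. For $t=\operatorname{diag}(t_1,\dots,t_q)$, define
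$$\phi_q(t)=\mathbb E\,\phi(UtU^*),\qquad\chi_q(t)=\mathbb E\det(\partial_X)\,\phi(U(t+X)U^*)\big|_{X=0}.$$
Here $X$ is Hermitian, and $\det(\partial_X)$ is the constant-coefficient operator that multiplies $e^{\operatorname{tr}PX}$ by $\det P$. Write $\theta_i=t_i\partial_i$.

**Theorem 1: Low-Rank Representation with Remainder.** *For $1\le r\le N$,*
$$\phi(I)=(p(\theta)\phi_r)(1,\dots,1)+\sum_{q=r+1}^N\int_0^1(p_{q,\tau}(\theta)\chi_q)(1,\dots,1,\tau)\,d\tau. \tag{10}$$
*The polynomials $p$ and $p_{q,\tau}$ do not depend on $\phi$. They have degree at most $N^2$ and absolute coefficient sums at most $(2N)^{CN^2}$.*

*Proof:* Let $V_q(t)=\prod_{i<l}(t_i-t_l)$. Harish-Chandra's formula [11] states that the average of $e^{\operatorname{tr}PX}$ over the unitary conjugates $X$ of $t$ is a constant multiple of $\det[e^{\lambda_it_l}]/(V_q(\lambda)V_q(t))$, where $\lambda$ is the spectrum of $P$. Consequently,
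$$V_q\chi_q=\partial_1\cdots\partial_q(V_q\phi_q). \tag{11}$$
This follows first for exponentials, then for polynomials, and then for smooth functions by approximation. Define
$$\sigma_q(\tau)=\partial_1^{N-1}\cdots\partial_q^{N-q}\big[(t_1\cdots t_q)^{N-q}V_q\phi_q\big](1,\dots,1,\tau).$$
Since $V_N$ vanishes to order $N(N-1)/2$ at $(1,\dots,1)$, we have $\sigma_N(1)=\phi(I)\prod_{i<N}i!$. At $t_q=0$, we have $V_q\phi_q=t_1\cdots t_{q-1}V_{q-1}\phi_{q-1}$. Hence
$$\sigma_q(1)=(N-q)!\,\sigma_{q-1}(1)+\int_0^1\sigma_q'(\tau)\,d\tau. \tag{12}$$

Put $a=N-q$. In $\sigma_q'$, every variable is differentiated at least $a+1$ times, and the last one exactly $a+1$ times. We use the operator identities
$$\partial^at^a=\prod_{l=1}^a(\theta+l),\qquad\partial^{a+1}t^a=\Big[\prod_{l=2}^{a+1}(\theta+l)\Big]\partial,$$
together with $\partial^l=\theta(\theta-1)\cdots(\theta-l+1)$ at $t=1$. By (11), they express $\sigma'_q$ as a polynomial in $\theta$ applied to $V_q\chi_q$. They likewise express $\sigma_r(1)$ through $V_r\phi_r$. Iterating (12) and applying Leibniz's rule gives (10). The size bounds hold because each $\sigma_q$ involves at most $N^2$ derivatives and linear factors. □

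*Remark:* Only the scale derivatives $\theta_i$ act on $\phi_r$. These are the derivatives that Lemma 1 controls, however ill-conditioned the mixture is.

### 3.3. The Effect of One Layer

For a matrix $\Xi$, let $\langle\Xi\rangle=\det(I+\Xi\Xi^T)^{1/2}$. This quantity dominates $\|\Xi\|$ and every minor of $\Xi$. Call a random matrix $Z$ with $m$ rows and at most $b$ columns *spread* if $\|Z\|_F\le1$ and
$$\Pr\{\|(Z-Z_0)R\|_F\le1\}\le2|\det R|^{-0.9m}$$
for all $Z_0$ and all square $R$ with $RR^T\succeq I$. An independent copy $Z'$ then satisfies
$$\mathbb E\exp\big(-\tfrac12\|(Z-Z')\Xi\|_F^2\big)\lesssim\langle\Xi\rangle^{-0.9m}. \tag{13}$$
To see this, take $R=(I+\Xi\Xi^T)^{1/2}$ and note that $\|(Z-Z')R\|_F^2\le4+\|(Z-Z')\Xi\|_F^2$. Then sum the Gaussian over a grid of cubes of unit diameter.

The following lemma is an ellipsoidal version of the density-restoring partitions of [12].

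**Lemma 2: Decomposition into Spread Pieces.** *Consider at most $2^{S+1}$ nonnegative measurable functions on the unit ball of such matrices, with sum at most one. Each is almost everywhere a countable sum of nonnegative pieces $f_p$, of mass $\mu_p$, with the following properties. There are $Z_p$ and $R_p$, with $R_pR_p^T\succeq I$, such that $(Z-Z_p)R_p$ is spread under the law $f_p/\mu_p$. Moreover, summing over all of the pieces,*
$$\sum_p\mu_p|\det R_p|^x\le C\,2^{10xS/m},\qquad0\le x\le2j. \tag{14}$$

*Proof:* Call $\{Z:\|(Z-Z_0)R\|_F\le1\}$, with $RR^T\succeq I$, a box. Its volume is at most $6|\det R|^{-m}$. Given a function $f$ of mass $M>0$, choose a box on which $|\det R|^{0.9m}\int_{\rm box}f$ is at least half of its supremum. Remove the restriction of $f$ to this box as a piece, and repeat.

Comparison with the boxes having matrices $R_pR$ shows that the piece is spread. Comparison with the unit ball gives
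$$M/2\le|\det R_p|^{0.9m}\mu_p\le6|\det R_p|^{-0.1m}.$$
Thus $|\det R_p|\le(12/M)^{10/m}$ and $\mu_p\ge(M/2)(M/12)^9$, so the remaining mass tends to zero. A function of initial mass $M_0$ contributes at most $\int_0^{M_0}(12/M)^{10x/m}dM\le CM_0^{1-10x/m}$ to (14). Concavity completes the proof. □

**Theorem 2: Smoothing by a Random Layer.** *Let $F(Z,Y)$, for $Z\in\mathbb R^{m\times b}$ and $Y\in\mathbb R^{n\times b}$, be a matrix with at most $2^S$ rows and columns and $\|F\|_\infty\le1$. Assume that it is measurable, with locally bounded $Y$-derivatives of all orders. Let $D$ be either a $j$-minor of $\partial_Y$, with $\nu=1$, or a partial derivative of order $j$ in $Y$, with $\nu=j$. Then*
$$\int_{\|G\|_F\le1}\Big\|\int_{\|Z\|_F\le1}(DF)(Z,GZ)\,dZ\Big\|_\infty dG\lesssim2^{20\nu S/m}. \tag{15}$$

*Proof:* The operator $D$ involves at most $j$ rows of $Y$. Fix the other $n-j$ rows of $G$ and absorb them into $F$. From now on $G$ is $(j\times m)$ and $Y$ is $(j\times b)$.

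*Step 1: Choosing the row.* Partition the values of $G$ according to the row that attains the norm in (15). Apply Lemma 2 to the indicator functions of these sets, in the variable $G^T$. On a piece, $G=G_p+R_p^{-T}\tilde G$ with $\tilde G^T$ spread.

Substitute $Y=G_pZ+R_p^{-T}\tilde Y$. This preserves the bound on $F$. It turns $D$ into a combination of operators of the same type, with coefficient sum $\lesssim|\det R_p|^\nu$. By (14), it suffices to prove
$$\mathbb E_G\sum_u\Big|\int(Df_u)(Z,GZ)\,dZ\Big|\lesssim2^{10\nu S/m} \tag{16}$$
when $G^T$ is spread and the $2^S$ functions $f_u$ satisfy $\sum_u|f_u|\le1$.

*Step 2: One piece in $Z$.* Suppose that $\tilde Z=(Z-Z_p)R$ is spread, with $RR^T\succeq I$. Let $\rho_G$ be the law of $GZ$ for fixed $G$, and let $Z_0$ be any point of the piece's box. The law $\rho_G$ is supported where $\|(y-GZ_0)R\|_F\le2$. Fourier inversion therefore gives
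$$|D\rho_G(y)|\lesssim|\det R|^{j+\nu}\,e^{-\|(y-GZ_0)R\|_F^2/2}\int\langle\Xi\rangle^\nu\,\big|\mathbb E_{\tilde Z}e^{i\operatorname{tr}\Xi^TG\tilde Z}\big|\,d\Xi. \tag{17}$$
The distribution $D\rho_G$ is a continuous function whenever this integral is finite. The estimates below show that it is finite for almost every $G$.

Fix $\Xi$ and put $P=(I+\Xi\Xi^T)^{1/2}$. The characteristic function in (17) equals $\varphi(PG)$, where $\varphi(X)=\mathbb E\exp(i\operatorname{tr}X^TP^{-1}\Xi\tilde Z^T)$. Let $\mathcal C$ range over the unit grid cubes that meet $\{PG:\|G\|_F\le1\}$, and let $\varphi_{\mathcal C}=\sup_{\mathcal C}|\varphi|$. We claim that
$$\sum_{\mathcal C}\varphi_{\mathcal C}^2\lesssim\sum_{\alpha\in\{0,1\}^{jm}}\int|\partial^\alpha\varphi|^2e^{-\|P^{-1}X\|_F^2/2}\,dX\lesssim\langle\Xi\rangle^{0.1m}. \tag{18}$$
The first inequality follows from $\sup_{\mathcal C}|\varphi|\le\sum_\alpha\int_{\mathcal C}|\partial^\alpha\varphi|$. For the second, expand the square and integrate in $X$. The entries of $P^{-1}\Xi\tilde Z^T$ are at most one in magnitude, so each integral is
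$$\lesssim\langle\Xi\rangle^m\,\mathbb E\exp\big(-\tfrac12\|(\tilde Z-\tilde Z')\Xi^T\|_F^2\big),$$
and (13) applies.

In (17), replace $|\varphi(PG)|$ by $\sum_{\mathcal C}\varphi_{\mathcal C}1_{\mathcal C}(PG)$. Write the Gaussian factor as a Fourier integral in a variable $\Xi'$, whose amplitude is at most $|\det R|^{-j}$. Averaging over $G$ and applying the Cauchy–Schwarz inequality in $\mathcal C$ yields, for every $y$,
$$\mathbb E_G|D\rho_G(y)|\lesssim|\det R|^\nu\,\Upsilon(Z_0), \tag{19}$$
where
$$\Upsilon(Z_0)=\iint\langle\Xi\rangle^{\nu+0.05m}\,h\;d\Xi\,d\Xi',\qquad h^2=\sum_{\mathcal C}\Big|\mathbb E_G\,1_{\mathcal C}(PG)\,e^{i\operatorname{tr}\Xi'^TGZ_0}\Big|^2.$$
Note that $\Upsilon$ depends on the law of $G$, but not on the piece or on $y$.

*Step 3: The size of $\Upsilon$.* Integrate $h^2$ against $e^{-\|Z_0\|_F^2/2}$, using an independent copy $G'$. If $PG$ and $PG'$ share a cube, then $\|(G-G')^T\Xi\|_F^2\le jm$. By (13),
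$$\int_{\|Z_0\|_F\le1}h^2\,dZ_0\lesssim\mathbb E\exp\big(-\tfrac12\|(G-G')^T[\Xi,\Xi']\|_F^2\big)\lesssim\big(\langle\Xi\rangle\langle\Xi'\rangle\big)^{-0.45m}.$$
The normalizing integral of the matrix Cauchy density is
$$\int_{\mathbb R^{j\times b}}\langle\Xi\rangle^{-j-b}\,d\Xi=\pi^{jb/2}\prod_{i=1}^j\frac{\Gamma(i/2)}{\Gamma((i+b)/2)}\lesssim1.$$
Since $0.225m-0.05m-\nu\ge j+b$, Minkowski's inequality shows that the $L^2$ norm of $\Upsilon$ on the unit ball is $\lesssim1$.

*Step 4: Summation.* Let $\gamma$ be a smooth probability density of small support about zero. For fixed $y$, apply Lemma 2 to the positive and negative parts of the functions $f_u(\cdot,y)$. The bound (19) survives convolution with $\gamma$, and we average it over $Z_0$ drawn from the piece. Then
$$\mathbb E_G\sum_u\Big|\int f_u(Z,y)(D\gamma)(y-GZ)\,dZ\Big|\lesssim\sum_p|\det R_p|^\nu\!\int f_p\Upsilon\le\Big(\sum_p\mu_p|\det R_p|^{2\nu}\Big)^{1/2}\|\Upsilon\|_{L^2}.$$
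By (14), this is $\lesssim2^{10\nu S/m}$. Integrate over $\|y\|_F\le2$, integrate by parts in $y$, and let $\gamma$ shrink to a point mass. Fatou's lemma gives (16). □

*Remark:* Memory costs a factor $2^{20S/m}$ for each order of an ordinary derivative. A whole $j$-minor pays this factor only once, which is what allows the memory to be nearly quadratic.

### 3.4. Doubling the Window

**Theorem 3: A Long Window Acts Like a Few Samples.** *Assume (4). Let $0\le\ell<L$, and let $K$ be a window of length $2^{\ell+1}$. There are a random element $\omega$ independent of $A_0$, an $(n_\ell\times b)$ matrix $Z=Z(\omega)$, and a matrix function $F(\omega,Y)$ depending on $H_\ell$, such that*
$$\mathbb E_{H_\ell}\big\|K([H_\ell,B])-\mathbb E_\omega F(\omega,\epsilon^{-\ell}BZ)\big\|_\infty\le\epsilon^{j/2} \tag{20}$$
*for every fixed $B$ with $\|B\|\le2\epsilon^\ell$. Here $\|F\|_\infty\lesssim1$, and the $Y$-derivatives of $F$ are locally bounded uniformly in $\omega$. Also $\|Z\|_F\le1$, and the first $m$ rows $Z_1$ of $Z$ have a density $\lesssim1$.*

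*Proof:* Define
$$a_\ell=\sup\ \mathbb E_{H_\ell}\|\partial^\alpha DK'_B(0)\|_\infty.$$
The supremum is over windows $K'$ of length $2^\ell$, fixed $B$ with $\|B\|\le6\epsilon^\ell$, orders $|\alpha|\le n^2$, and $j$-minors $D$ of $\partial_\Delta$. On a single sample, $\partial/\partial\Delta_{il}$ acts under the expectation as $z_l([B,\eta I]^T\nabla_x)_i$. This array has rank one, so $a_0=0$.

*Step 1: The main term.* Identify $\mathbb R^{n_\ell}$ with $\mathbb C^N$, and identify complex matrices with their real forms. Let $Q$ be a real matrix uniform on $\|Q-I\|_F\le1/2$. Apply Theorem 1 with $r=4j$ to
$$\phi(M)=\mathbb E_QK([H_\ell,BQMQ^{-1}]).$$
Put $\Phi=QU$ and $W=U^TQ^{-1}$, so that $W\Phi=I$. The first term of (10) has the form in (20), with $\omega=(Q,U)$, $Z=\Phi/n$, and
$$F(\omega,Y)=p(\theta)\,K([H_\ell,\ n\epsilon^\ell YtW])\big|_{t=I}.$$
Since $YtW=YW(I+\Phi(t-I)W)$, Lemma 1.1 gives $\|F\|_\infty\lesssim1$. Given $U$, the matrix $nZ_1$ consists of orthonormal linear coordinates of $Q$, which gives the density bound.

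*Step 2: The error in (20) is $\lesssim\eta^{-4}a_\ell$.* Fix $q>4j$ and $t=\operatorname{diag}(1,\dots,1,\tau)$. Let $B_t=B\Phi tW$, so that $\|B_t\|\le6\epsilon^\ell$. For real diagonal $\xi$ and Hermitian $X$,
$$B\Phi(te^\xi+X)W=B_t+[B_t,\eta I]\Delta,$$
where
$$\Delta=\begin{bmatrix}\Phi\\0\end{bmatrix}(e^\xi-I)W+\Theta XW,\qquad\Theta=\begin{bmatrix}\Phi\\\eta^{-1}B\Phi(I-t)\end{bmatrix}.$$
The operators $\theta_i$ become $\partial/\partial\xi_i$ at $\xi=0$. Because $I-t$ has real rank at most two, every minor of $\Theta$ is $\lesssim\eta^{-2}$.

The real form of $X$ is $JXJ^*+\overline{JXJ^*}$, with $J=2^{-1/2}[I,-iI]^T$. Hence
$$\det(\partial_X)=\det\big(J^*\Omega J+J^*\Omega^TJ\big),\qquad\Omega=W\partial_\Delta^T\Theta.$$
Expand this determinant of a sum into products of complementary minors. In each product, one minor has size at least $2j$. By the Cauchy–Binet formula, it is a combination of minors of $\partial_\Delta$ of that size.

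Now split $K=K'K''$ into two halves. Leibniz's rule replaces $\partial_\Delta$ by a sum of two commuting arrays, one acting on each half. The same expansion places a minor of size at least $j$ on one half, and Laplace expansion reduces it to $j$-minors.

Thus each integrand in (10) is an average of combinations of products in which one half carries some $\partial^\alpha D$ and the other an arbitrary derivative. The total order is at most $N^2+N\le n^2$, and the coefficient sum is $\lesssim\eta^{-4}$. The factor carrying $D$ has mean norm at most $a_\ell$. The other factor is always $\lesssim1$ by Lemma 1.1. This proves the claim.

*Step 3: The next layer.* Let $\ell+1<L$ and $\|B'\|\le6\epsilon^{\ell+1}$. Put $B'_\Delta=B'+[B',\eta I]\Delta$. For $\Delta$ in the support of $\psi$, Steps 1 and 2 apply to $B=[\epsilon^\ell G_{\ell+1},B'_\Delta]$. They give $K_{B'}=K^0+K^1$, where $\mathbb E\|K^1(\Delta)\|_\infty\lesssim\eta^{-4}a_\ell$ and
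$$K^0(\Delta)=\mathbb E_\omega F\big(\omega,\ G_{\ell+1}Z_1+\epsilon^{-\ell}B'_\Delta Z_2\big).$$
Here $Z_2$ holds the remaining rows of $Z$.

Under this expectation, $\partial_\Delta=\epsilon^{-\ell}[B',\eta I]^T\partial_YZ_2^T$, and $\epsilon^{-\ell}\|[B',\eta I]\|\le7\epsilon$. A $j$-minor $D$ of $\partial_\Delta$ is therefore a combination of $j$-minors of $\partial_Y$ with coefficients $\lesssim\epsilon^j$. Condition on $Z_1$, and absorb into $F$ its density, the coefficients, and the shift involving $Z_2$. The density of $G_{\ell+1}$ is $\lesssim1$, so Theorem 2 and (5) give
$$\mathbb E\|DK^0(\Delta)\|_\infty\lesssim\epsilon^j2^{20S/m}\le\epsilon^{0.9j}.$$
By (9) and integration by parts, $\partial^\alpha DK_{B'}(0)$ differs by $\lesssim2^{-n\beta}$ from
$$\pm\int(\partial^\alpha\psi)\,DK^0\ \pm\int(\partial^\alpha D\psi)\,K^1.$$
We conclude that
$$a_{\ell+1}\le\Lambda^{Cn^2}\big(\eta^{-4}a_\ell+\epsilon^{0.9j}\big). \tag{21}$$
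Iterate (21) from $a_0=0$. By (5), the error in Step 2 is at most $L\epsilon^{0.8j}\le\epsilon^{j/2}$. □

## 4. LIMITED-MEMORY BSS FOR ARBITRARY MIXTURES

### 4.1. Lower Bounds for Extraction and Counting

We now apply Theorem 3 to the entire run.

**Theorem 4: Failure of All Limited-Memory Algorithms.** *Let $n$ be even, assume (4), and consider any $S$-bit algorithm that reads $T=2^L$ samples of (1).*

*4.1 Let the sources satisfy A1. Draw $A$ from the layered ensemble, with $O$ the orthogonal discrete cosine transform matrix. With probability at least $1-1/T$, every output filter has purity at most $1/10$.*

*4.2 Take two source models that satisfy A1 and share their first $\lfloor n/40\rfloor$ source laws. Draw $A$ from the layered ensemble with $O=I$. The probabilities of any binary decision under the two models differ by at most $1/T$.*

*Proof:* We work in the model (7) and use (20) with $\ell=L-1$. Let $u_0$ be the initial state.

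For 4.1, let $\mathcal E_u$ be the event that some filter $w$ attached to the final state $u$ satisfies $\|w^TG_L\|\le\sqrt\epsilon\,\|w\|$. The probability that such a filter is output is at most
$$\epsilon^{j/2}+\mathbb E\sum_u\big|F_{u_0u}(\omega,G_LZ_1+\epsilon G_*Z_2)\big|\,1_{\mathcal E_u}. \tag{22}$$
Fix everything but $G_L$. Choose an $(m\times(m-b))$ matrix $V$ with orthonormal columns orthogonal to those of $Z_1$. In orthogonal coordinates for $G_L$ that include $G_LV$, the function $F$ does not depend on $G_LV$. For each $u$, the event $\mathcal E_u$ confines $G_LV$ to a set of volume $\lesssim\epsilon^{(m-b)/2}$. The density of $G_L$ and the row sums of $|F|$ are $\lesssim1$, so (22) is at most $2\epsilon^{j/2}$.

Otherwise, for every output $w$, the first $Lm$ entries of $A_0^Tw$ have norm at least $\epsilon^{L-1/2}\|w\|$. The remaining entries have norm at most $\epsilon^L\|w\|$. The entries of $O$ are at most $\sqrt{2/n}$ in magnitude, and $Lm\le n/40$. Hence
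$$\operatorname{pur}(w)\le\big(\sqrt{1/20}+\sqrt\epsilon\big)^2\le1/10.$$

For 4.2, let $f(t)$ be the probability of the decision when the last block of $A_0$ is replaced by $t\epsilon^{L-1}G_*$. The true probability is $f(\epsilon)$, while $f(0)$ is the same in both models. By (20), $f$ is within $\epsilon^{j/2}$ on $[0,1]$ of
$$f_0(t)=\mathbb E\,\tilde F(\omega,G_LZ_1+tG_*Z_2),$$
where $\tilde F$ sums $F_{u_0u}$ over the accepting states. This function is scalar. Conditioning on $Z_1$ and applying Theorem 2 with $S=0$ and $\nu=j$ gives $|f_0^{(j)}|\lesssim1$.

By Taylor's theorem and (5), $f$ is within $\epsilon$ of a polynomial of degree less than $j$ on $[0,\sqrt\epsilon]$. That polynomial is bounded by two there, so Markov's inequality bounds its slope by $4j^2/\sqrt\epsilon$. Thus
$$|f(\epsilon)-f(0)|\le4j^2\sqrt\epsilon+2\epsilon\le T^{-2}.$$
Restoring the errors of at most $2T^{-2}$ from Section 3.1 proves both statements. □

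*Remark:* In 4.2, let the remaining sources be all uniform in one model and all Laplacian in the other. The number of negative-kurtosis sources required in [1] then cannot be reliably estimated to within $0.48n$.

*Remark:* The proof also covers supervised adaptive filtering with Gaussian data. Let $x_n$ be predicted linearly from $x_1,\dots,x_{n-1}$. The minimum error power is $\|A^{-1}e_n\|^{-2}$. This is at most $4\epsilon^{2L}$ whenever $e_n$ is at distance at least $1/2$ from the span of $G_1,\dots,G_L$, an event of probability $1-e^{-\Omega(n)}$. With probability at least $1-1/T$, the algorithm's error power is at least $\epsilon^{2L-1}$. It therefore exceeds the minimum by a factor of at least $1/(4\epsilon)$.

### 4.2. A Recursive Prewhitening Algorithm

We next show that a stretched-exponential number of samples is also enough. The sensors are divided into bands $I_1,I_2,\dots$, and only the diagonal blocks of a Cholesky factor of $AA^T$ are stored. The action of the other blocks is regenerated from fresh data whenever it is needed. The recursion resembles the multiscale method of [13], with the stored blocks removing the dependence on the conditioning within a band.

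Let $\Sigma_\ell$ be the Schur complement of $AA^T$ after eliminating the first $\ell$ bands. The algorithm stores an estimate $\hat R_\ell$ of the $I_\ell$ block of $\Sigma_{\ell-1}$. A *level-0 sample* is a measurement $x(k)$. A *level-$\ell$ sample* is the result of applying the procedure of Table 1 to a level-$(\ell-1)$ sample. Vectors are kept to $C\beta$ bits per entry.

**Table 1: Elimination of the Band $I=I_\ell$ from a Vector $y$**

| Step | Bits stored |
|---|---|
| given: $\hat R_\ell$ and $N=\lceil\beta^{220}\rceil$ | $O(n^2\beta/L^3)$ |
| repeat (a) and (b) $\lceil3\beta\rceil$ times | $O(\log\beta)$ |
| (a) generate fresh level-$(\ell-1)$ samples $x_1,\dots,x_N$, one at a time | one recursive call |
| (b) accumulate and apply $y\leftarrow y-\frac1N\sum_tx_t\,x_{t,I}^T\hat R_\ell^{-1}y_I$ | $O(n\beta)$ |
| delete the coordinates $I$ and return $y$ | none |

**Theorem 5: Extraction in Limited Memory.** *Assume A2. Let $n$ be sufficiently large, $1\le L\le n^{1/3}$, and $\beta\ge n$. There is an algorithm with $Cn^2\beta/L^2$ bits and $\beta^{CL}$ samples that, for every $A\in\mathcal M_\beta$, outputs a filter of purity at least $1-1/n$ with probability at least $0.9$.*

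*Proof:* Truncate each source at $n^2\beta$. This affects the run with negligible probability and changes the moments of order at most four by at most $2^{-\beta}$. We may thus assume $\|s\|\le\beta^4$.

Let $\Psi_\ell$ be the lower-triangular Cholesky factor of $\Sigma_\ell$, with the sensors in their final order. Call $\zeta=\Psi_\ell^{-1}y$ the normalized form of $y$. Reordering the remaining sensors only rotates $\zeta$. Given the stored data, the level-$\ell$ samples are i.i.d. We prove inductively that their normalized forms satisfy
$$\|\zeta\|\le\beta^4+\ell+1,\qquad\|\mathbb E\zeta\zeta^T-I\|\le(\ell+1)\beta^{-90}. \tag{23}$$

Call a batch bad if its normalized empirical second-moment matrix is more than $\beta^{-100}$ from its mean. Under (23), Hoeffding's inequality bounds this probability by $2n^2e^{-c\beta^2}$. For the analysis, replace the empirical matrix of each bad batch by its mean. The bounds below then hold surely, and a run of $\beta^{CL}$ batches is changed with probability $o(1)$.

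*Choosing a band.* Estimate the largest diagonal entry of $\Sigma_{\ell-1}$ within a factor of two, and call the estimate $\sigma^2$. Start with $I$ empty. For each remaining sensor $i$ in turn, use a fresh batch to estimate the second moments on $I\cup\{i\}$, and hence the residual variance of $i$ given $I$. Add the sensor with the largest estimate. Stop when $|I|=\lceil n/L\rceil$, when all estimates are below $\sigma^22^{-\beta/L}$, or when no sensor remains.

By (23), these moment estimates have relative error at most $\beta^{-88}$. Absolute precision $\sigma^22^{-C\beta/L}$ suffices for them, by induction on $|I|$. Indeed, each accepted pivot variance is at least half of the threshold and a quarter of every competitor. The entries of each Cholesky column are thus at most twice the diagonal entry. The inverse of the block's Cholesky factor then has norm at most
$$2|I|\,3^{|I|}\,2^{\beta/(2L)}/\sigma=2^{O(\beta/L)}/\sigma,$$
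so rounding is negligible in the next residual variances. In particular, $\hat R_\ell$ needs $O(\beta/L)$ bits per entry.

Every band but the last either is full or lowers the largest residual variance by a factor of at least $2^{\beta/L}/8$. These variances lie in $[4^{-\beta},1]$, so there are at most $5L$ bands.

*Elimination.* Let $J$ index the sensors after $I=I_\ell$. Let $M$ and $\hat M$ be the normalized mean and empirical second moments at level $\ell-1$. Step (b) reads
$$\zeta\leftarrow\zeta-\hat M_{\cdot I}P\zeta_I,\qquad P=(\Psi_{\ell-1})_{II}^T\hat R_\ell^{-1}(\Psi_{\ell-1})_{II}=I+O(\beta^{-88}).$$
Apart from rounding, it at least halves $\|\zeta_I\|$. It changes $\zeta_J-M_{JI}M_{II}^{-1}\zeta_I$ by only $O(\beta^{-100})\|\zeta_I\|$. At the end $\|\zeta_I\|\le2^{-2\beta}$, so deleting $I$ adds a normalized error of at most $2^{-\beta}$. The normalized output is therefore
$$\zeta_J-M_{JI}M_{II}^{-1}\zeta_I+O(\beta^{-96})=\zeta_J+O(\beta^{-85}). \tag{24}$$
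Its second moment is the Schur complement of $M$, plus $O(\beta^{-92})$. The eigenvalues of a Schur complement lie between the extreme eigenvalues of the matrix, and (23) follows.

*Separation.* Pass a measurement through all of the eliminations. Just before the $\ell$th one, record $v_{I_\ell}=\hat\Psi_\ell^{-1}y_{I_\ell}$, where $\hat\Psi_\ell$ is the Cholesky factor of $\hat R_\ell$. By (24),
$$v=\Gamma s+O(\beta^{-80}),$$
where $\Gamma=\Psi_0^{-1}A$ is orthogonal. Any accurate prewhitened method can now be used. Following [14], draw a standard Gaussian vector $a$, and estimate from $N$ such vectors $v$ the matrix
$$\mathbb E\{(a^T\Gamma s)^2\,\Gamma ss^T\Gamma^T\}-\|a\|^2I-2aa^T=\Gamma\operatorname{diag}\big(\kappa_i(\Gamma^Ta)_i^2\big)\Gamma^T.$$
This takes $O(n^2\log\beta)$ bits, and the error is at most $\beta^{-60}$ with probability $1-o(1)$. Any two eigenvalues are within $n^{-7}$ with probability $O(n^{-3})$. With probability $1-o(1)$, a unit eigenvector $\hat w$ of the estimate is thus within $\beta^{-50}$ of a signed column of $\Gamma$.

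*Recovering the filter.* Construct $w$ from the last band to the first. Given $w_J$, start from $w_I=0$ and repeat
$$w_I\leftarrow w_I-\hat R_\ell^{-1}\frac1N\sum_tx_{t,I}\,x_t^Tw$$
$\lceil3\beta\rceil$ times with fresh level-$(\ell-1)$ samples. Let $\xi=\Psi_{\ell-1}^Tw$. Each step leaves $\xi_J$ fixed and replaces $\|\xi_I\|$ by at most $\|\xi_I\|/2+O(\beta^{-88})$. Initially $\|\xi_I\|\le2^{\beta+1}$, so finally $\|\xi_I\|=O(\beta^{-88})$. Now add $\hat\Psi_\ell^{-T}\hat w_I$ to $w_I$.

After all bands, $\Psi_0^Tw=\hat w+O(\beta^{-80})$. Hence $A^Tw=\Gamma^T\Psi_0^Tw$ is within $2\beta^{-50}$ of a signed coordinate vector.

*Resources.* Each of the at most $5L$ levels multiplies the sample cost by $\beta^{O(1)}$. The stored blocks take $O(n^2\beta/L^2)$ bits. The recursion takes $O(Ln\beta)$ bits, which is of no larger order because $L^3\le n$. □

*Remark:* Take $\beta=n^3$, $S=n^{2-\delta}\beta$ with fixed $0<\delta<2/3$, and sources satisfying A1 and A2. For large even $n$, Theorems 4 and 5 show that the worst-case number $T^*$ of samples needed to extract one source satisfies
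$$c\,n^{\delta/3}\le\log T^*\le C\,n^{\delta/2}\log n. \tag{25}$$
The lower bound holds for all $0<\delta\le1$. At $\delta=1$, the memory is of the order of one filter, and $2^{\Omega(n^{1/3})}$ samples are needed. With $O(n^2)$ words, Theorem 5 needs only polynomially many.

## 5. CONCLUSIONS

In this paper, we have bounded the sample cost of separating severely ill-conditioned mixtures in limited memory. For sources with densities of bounded variation, the small storage of prewhitened one-source methods cannot be carried over to arbitrary mixing matrices without a stretched-exponential number of samples. The same is true of counting the sources of each kurtosis sign. A recursive prewhitening method shows that this type of growth is the correct one in the range covered by (25).

The exponents $\delta/3$ and $\delta/2$ in (25) do not match. The lower bounds also leave open condition numbers below the range in (4), as well as discrete sources.
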